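# Minimal distinguishing formulas are NP-hard four transitions away from determinism, but bounded nondeterminism allows approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martens and Groote showed that it is NP-hard to find a distinguishing Hennessy-Milner formula with the fewest modalities. We prove that the problem is NP-complete already for LTSs with two actions that become deterministic when four transitions are deleted. We then consider approximation on LTSs with a fixed number $k\ge2$ of nondeterministic states and at most $b$ successors per state and action. If $b$ is unbounded, ratio $b^{k-1}$ is achievable in polynomial time, and ratio $b^{k-1-\varepsilon}$ is NP-hard. For every fixed $b\ge2$ the best ratio is $2^{\Theta(k)}$ unless P = NP, and for $k=b=3$ the threshold is exactly $2$. Modalities are counted without sharing.

## 1 Introduction

Two states of a finite labelled transition system (LTS) are non-bisimilar exactly when some formula of Hennessy-Milner logic (HML) holds in only one of them [8]. Verification tools report such a formula as a diagnosis, typically using the method of Cleaveland [3]. The smaller the formula, the more useful it is.

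Martens and Groote [10] proved that minimising the number of modalities is NP-hard, whereas their nesting depth can be minimised in polynomial time. In their reduction one state chooses nondeterministically among all clauses of a CNF formula. On deterministic systems the problem is easy. One may therefore hope that it stays easy if there are only a few nondeterministic choices, each between a few alternatives.

We show that it does not. The problem is NP-complete for LTSs with two actions in which only two states are nondeterministic, each with a single ternary choice. Deleting four transitions makes such an LTS deterministic. The idea is to force every small formula to pass through the same choice many times, so that it collects the clauses one by one. With one nondeterministic state, or with two that have only binary choices, the problem is in P.

The amount of nondeterminism does control how well the minimum can be approximated. In the table below, the fixed number $k$ bounds the number of nondeterministic states, $b$ bounds the number of successors per state and action, and $\varepsilon\in(0,1)$ is any constant.

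| Class | Achievable in polynomial time | NP-hard |
|---|---|---|
| $k\le1$, or $k=b=2$ | exact minimum | |
| $k=2$, fixed $b\ge3$ | additive error $b-1$ | exact minimum |
| $k=b=3$ | ratio $2+\varepsilon$ | ratio $2-\varepsilon$ |
| $k\ge3$, fixed $b\ge3$ | ratio $(b-1)^{k-2}+\varepsilon$ | ratio $2^{\lfloor k/3\rfloor}-\varepsilon$ |
| $k\ge3$, $b=2$ | ratio $2^{k-2}$ | ratio $2^{\lfloor k/10\rfloor}-\varepsilon$, if $k\ge10$ |
| $k\ge2$, unbounded $b$ | ratio $b^{k-1}$ | ratio $b^{k-1-\varepsilon}$ |

The closest work after [10] is by Funk, Jung and Voellmer [5, 6]. They prove NP-completeness of the analogous problem for description logics, with a unary size bound, one positive and one negative example, and a fixed signature. The reduction in [5] again uses a root with unboundedly many successors. Bordais, Neider and Roy [2] study the complexity of learning temporal formulas from samples. Without restrictions on the LTS, minimal formulas can be exponentially large [4]. Our question resembles that of Björklund and Martens [1], who showed that very little nondeterminism makes the minimisation of finite automata hard.

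Section 2 fixes notation. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 lists the cases that remain open.

## 2 Preliminaries

### 2.1 LTSs and nondeterminism

An LTS $L=(S,Act,\to)$ has finite sets of states and actions and a relation ${\to}\subseteq S\times Act\times S$. We write $s\cdot a$ for the set of $a$-derivatives of $s$, and extend this notation to sets of states and to words.

**Definition 1.** A state $s$ is *nondeterministic* if $|s\cdot a|\ge2$ for some $a$. The *degree* of $L$ is $\max_{s,a}|s\cdot a|$. Its *excess* is $\sum_{s,a}\max(0,|s\cdot a|-1)$, the least number of transitions whose deletion makes $L$ deterministic. The class $\mathcal L(k,b)$ consists of the LTSs with at most $k$ nondeterministic states and degree at most $b$.

### 2.2 Hennessy-Milner logic

Formulas are given by $\phi::=\mathit{tt}\mid\langle a\rangle\phi\mid\neg\phi\mid\phi\wedge\phi$, where $\langle a\rangle\phi$ holds in $s$ iff $\phi$ holds in some state of $s\cdot a$. We abbreviate $\neg\langle a\rangle\neg\phi$ to $[a]\phi$, and $\langle a_1\rangle\cdots\langle a_r\rangle$ to $\langle a_1\cdots a_r\rangle$. The *size* $|\phi|$ is the number of occurrences of modalities. Our algorithms output shared terms, but size always refers to the unfolded formula.

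A formula *distinguishes* $s$ and $t$ if it holds in exactly one of them. It *separates* $x$ from a set $B$ if it holds in $x$ and in no state of $B$. We identify $y$ with $\{y\}$. Let $\mu(s,t)$ be the least size, and $\Delta(s,t)$ the least modal depth, of a formula distinguishing $s$ and $t$. Both are $\infty$ for bisimilar states, and $\Delta\le\mu$.

We use the following standard facts [8, 10]. The function $\Delta$ is computable in polynomial time, and its finite values are at most $|S|$. If $\Delta(s,t)=i<\infty$ then, possibly after swapping $s$ and $t$, there are $a$ and $s'\in s\cdot a$ with $\Delta(s',t')<i$ for all $t'\in t\cdot a$.

The *components* of $\phi$ are the occurrences of subformulas $\langle a\rangle\chi$ that lie under no other modality. A formula is a Boolean combination of its components, and its size is the sum of their sizes.

**Lemma 2.**

1. If $\phi$ distinguishes $s$ and $t$, then so does one of its components.
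2. If $\mu(s,t)<\infty$ then, possibly after swapping $s$ and $t$, there are $a$, $s'\in s\cdot a$ and a formula of size $\mu(s,t)-1$ that separates $s'$ from $t\cdot a$.
3. On pairs from a set of $k\ge1$ states, each of $\mu$ and $\Delta$ takes at most $k-1$ finite values.

*Proof.* States that agree on all components agree on $\phi$, which gives item 1. So some minimal distinguishing formula has the form $\langle a\rangle\chi$, which gives item 2. For item 3, partition the $k$ states by agreement on all formulas of size (or depth) at most $i$. This partition becomes strictly finer at every value $i$ that is taken, and this can happen at most $k-1$ times. ∎

A *chain over* $\eta$ is a formula $M_1\cdots M_r\eta$, with $r\ge0$, in which each $M_i$ is $\langle a_i\rangle$ or $[a_i]$. Its *word* is $a_1\cdots a_r$. Its negation is equivalent to a chain over $\neg\eta$ with the same word. In a state with exactly one $a$-derivative, $\langle a\rangle$ and $[a]$ mean the same.

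## 3 NP-hardness results

We study the following problem.

**MIN-DIST:** given an LTS, non-bisimilar states $s,t$ and a number $l$, is $\mu(s,t)\le l$?

To approximate $\mu$ within ratio $R$ is to compute a number between $\mu(s,t)$ and $R\,\mu(s,t)$.

Theorem 11 below gives $\mu(s,t)\le|S|^k$ when there are at most $k\ge1$ nondeterministic states. A formula of size $i$ can be written with $O(i+1)$ symbols, so MIN-DIST is in NP for every fixed $k$. The version of MIN-DIST in [10] also requires depth at most $|S|$. For fixed $k$, adding polynomially many isolated states makes this requirement vacuous, so our lower bounds hold for that version too.

In Sections 3.1 and 3.2, $\mathcal C$ is a CNF formula with clauses $C_1,\dots,C_m$ over $n$ variables, where $m,n\ge1$. Assignments are words in $\{0,1\}^n$.

### 3.1 A reduction with excess four

From [10] we take two ideas: clause automata that read an assignment, and a size bound that leaves no room for conjunctions. The new part is the loop that starts the automata.

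**Definition 3.** Put $N=2m$ and $\ell=2N+1+n$, and let $W=\{(01)^N1\sigma\mid\sigma\in\{0,1\}^n\}$. The LTS $L_{\mathcal C}$ has actions $0,1$ and consists of the following parts.

- *Tracks* $x_0,\dots,x_\ell$ and $y_0,\dots,y_\ell$. For $i<\ell$ we have $x_i\xrightarrow{\alpha}x_{i+1}$ and $y_i\xrightarrow{\alpha}y_{i+1}$ whenever $\alpha$ is letter $i+1$ of a word in $W$. Moreover $x_\ell\xrightarrow{1}y_\ell$. The state $y_\ell$ is a deadlock.
- *Clause automata* with states $K_{j,i}$ for $0\le j<N$ and $0\le i<n$. We have $K_{j,i}\xrightarrow{\alpha}K_{j,i+1}$ unless giving variable $i+1$ the value $\alpha$ makes a literal of $C_{\lfloor j/2\rfloor+1}$ true. Here $K_{j,n}$ denotes $x_\ell$ for even $j$ and $y_\ell$ for odd $j$.
- *Exits* $x_{2j}\xrightarrow{1}K_{j,0}$ and $y_{2j}\xrightarrow{1}K_{j,0}$ for $0\le j<N$.
- States $s,t,p,q$ with
$$s\cdot1=\{x_0,p,q\},\qquad t\cdot1=\{y_0,p,q\},\qquad p\cdot0=\{s\},\qquad q\cdot0=\{y_\ell\}.$$

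At an exit the track itself continues with $0$. Hence only $s$ and $t$ are nondeterministic, the degree is three and the excess is four.

Put $B_j=\{p,q\}\cup\{x_{2i}\mid i<j\}$. For $j<N$ we have
$$B_j\cdot0=\{s,y_\ell\}\cup\{x_{2i+1}\mid i<j\},\qquad B_j\cdot01=B_{j+1}.\tag{1}$$
So each round $01$ adds one state of the $x$-track. The deadlock in $B_j\cdot0$ will force formulas to use a diamond in the second step of each round.

**Lemma 4.** If $\phi$ distinguishes $x_i$ and $y_i$, then $|\phi|\ge\ell-i+1$. In case of equality, $\phi$ is equivalent to a chain over $\langle1\rangle\mathit{tt}$ or $\neg\langle1\rangle\mathit{tt}$ whose word is a suffix of length $\ell-i$ of a word in $W$.

*Proof.* We use downward induction on $i$. Take a component $\langle\alpha\rangle\chi$ that distinguishes $x_i$ and $y_i$. If $i=\ell$, then $\alpha=1$. If moreover $|\phi|=1$, then $\chi$ is equivalent to $\mathit{tt}$, and the claim follows.

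If $i<\ell$, then $x_i\cdot\alpha\ne y_i\cdot\alpha$. So $\alpha$ follows the tracks, and $\chi$ distinguishes $x_{i+1}$ and $y_{i+1}$. This gives the bound. In case of equality there is no other component, so $\phi$ is equivalent to $\langle\alpha\rangle\chi$ or $[\alpha]\neg\chi$. Apply the induction hypothesis to $\chi$ or $\neg\chi$. ∎

**Theorem 5.** MIN-DIST is NP-complete for LTSs in $\mathcal L(2,3)$ with two actions and excess four.

*Proof.* The LTS $L_{\mathcal C}$ is computable in polynomial time. The state $x_0$ is not bisimilar to $y_0$, because of the traces $w1$ with $w\in W$. It is not bisimilar to $p$ or $q$, which have no $1$-transition. So $s$ and $t$ are non-bisimilar. We show that $\mu(s,t)\le\ell+2$ iff $\mathcal C$ is satisfiable.

Let $\sigma$ satisfy $\mathcal C$. By (1) we have $t\cdot1(01)^N=\{y_{2N}\}\cup B_N$. A further $1$ leads to $y_{2N+1}$ and the states $K_{j,0}$. Every clause automaton blocks on $\sigma$, so after $\sigma$ only the deadlock $y_\ell$ remains. Hence $\langle1(01)^N1\sigma1\rangle\mathit{tt}$ fails in $t$. It holds in $s$, by the $x$-track, and has size $\ell+2$.

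Conversely, let $\mu(s,t)\le\ell+2$. The states $p$ and $q$ are derivatives of both $s$ and $t$. So Lemma 2 yields a formula of size at most $\ell+1$ that distinguishes $x_0$ and $y_0$ and fails in $p$ and $q$. By Lemma 4 it is equivalent to a chain $M_1\cdots M_\ell\eta$ with word $(01)^N1\sigma$, where $\eta$ distinguishes $x_\ell$ and $y_\ell$. Put $\chi_i=M_{i+1}\cdots M_\ell\eta$.

We claim that $\chi_{2j}$ fails throughout $B_j$ for all $j\le N$. This is true for $j=0$. Suppose it is true for some $j<N$. Every state of $B_j$ has exactly one $0$-derivative, so $\chi_{2j+1}$ fails throughout $B_j\cdot0$. This set contains a deadlock, where every box formula holds. So $M_{2j+2}$ is a diamond, and $\chi_{2j+2}$ fails throughout $B_j\cdot01=B_{j+1}$.

It follows that $\chi_{2N+1}$ fails in every $K_{j,0}$. If $\sigma$ violated a clause, it would lead the two automata of that clause deterministically to $x_\ell$ and $y_\ell$. Then $\eta$ would fail in both states, a contradiction. So $\sigma$ satisfies $\mathcal C$. ∎

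### 3.2 Doubling the gap

We now build gadgets that double $\mu$ if $\mathcal C$ is unsatisfiable, and otherwise increase it by at most an additive term.

Let $u,v$ be states of an LTS with $T=\mu(u,v)<\infty$. We use the actions $\Gamma=\{\mathsf r,\mathsf g,\#,0,1\}$ and $\mathsf h$. A *gadget attached to* $(u,v)$ is a set $G$ of new states that includes $\top,\bot,c,d$. The only $\mathsf h$-derivative of $\bot$ is $v$, and that of every other state of $G$ is $u$. All $\Gamma$-transitions from $G$ stay in $G$.

We adopt a *default rule*: if no $\alpha$-transition is listed for $z\in G$ and $\alpha\in\Gamma$, then $z\cdot\alpha=\{\top\}$. In particular, $\top$ loops on all of $\Gamma$.

A *test* is a formula whose truth set within $G$ is $\{\bot\}$ or $G\setminus\{\bot\}$. In this subsection, all chains are chains over a test with word in $\Gamma^*$.

**Lemma 6.** A formula that is not constant on $G$ has size greater than $T$. If its size is at most $2T$, then it agrees on $G$ with a chain.

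*Proof.* We use induction on the size. Some component is not constant on $G$. Consider any such component. If it is $\langle\mathsf h\rangle\chi$, then $\chi$ distinguishes $u$ and $v$, and the component is a test. If it is $\langle\alpha\rangle\chi$ with $\alpha\in\Gamma$, then $\chi$ is not constant on $G$, because $\emptyset\ne z\cdot\alpha\subseteq G$ for all $z\in G$. In both cases the component has size greater than $T$.

A formula of size at most $2T$ thus has exactly one such component, and agrees on $G$ with it or its negation. That component is a test or, by induction, agrees on $G$ with a chain. ∎

**Definition 7.** The *common part* with period $\lambda\in\{1,2\}$ consists of $\top$, $\bot$ and the following.

- Loops $\bot\xrightarrow{0}\bot$ and $\bot\xrightarrow{1}\bot$.
- States $K_{j,i}$ for $1\le j\le m$ and $0\le i<n$. For $\alpha\in\{0,1\}$, the $\alpha$-derivative of $K_{j,i}$ is $\bot$ if giving variable $i+1$ the value $\alpha$ makes a literal of $C_j$ true. Otherwise it is $K_{j,i+1}$, where $K_{j,n}=\top$.
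- Two $\mathsf g$-paths $w_0\to\dots\to w_{\lambda m}$ and $e_0\to\dots\to e_{\lambda(m-1)}$, with $w_{\lambda m}\xrightarrow{\#}\bot$ and $e_{\lambda(j-1)}\xrightarrow{\#}K_{j,0}$ for $1\le j\le m$.

The *ternary gadget* has $\lambda=1$ and three further states $c,d,f$, with
$$c\cdot\mathsf r=\{f,d,w_0\},\qquad d\cdot\mathsf r=\{d,w_0\},$$
$$f\cdot\mathsf g=\{f,d,e_0\},\qquad c\cdot\mathsf g=d\cdot\mathsf g=\{d,e_0\},\qquad c\cdot\#=d\cdot\#=\{\bot\}.$$

The *binary gadget* has $\lambda=2$ and ten further states. Six of them are written $(z|z')$, for $z\in\{p,q\}$ and $z'\in\{\top,e_0,w_0\}$, and satisfy $(z|z')\cdot\mathsf g=\{z,z'\}$. The other four are $p,q,c,d$, with $q\cdot\#=\{\bot\}$ and
$$p\cdot\mathsf g=\{(p|\top),(q|e_0)\},\qquad q\cdot\mathsf g=\{(q|\top),(p|e_0)\},$$
$$c\cdot\mathsf g=\{(p|\top),(q|w_0)\},\qquad d\cdot\mathsf g=\{(q|\top),(p|w_0)\}.$$

The common part is deterministic and closed under $\Gamma$-transitions. This gives three facts.

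- **(F1)** A chain distinguishes $\top$ and a state $z$ of the common part iff its word leads $z$ to $\bot$.
- **(F2)** The words leading $w_0$ to $\bot$ are exactly the words $\mathsf g^{\lambda m}\#\sigma$ with $\sigma\in\{0,1\}^*$.
- **(F3)** A satisfying assignment leads every $K_{j,0}$ to $\bot$. Conversely, if some word does so, then $\mathcal C$ is satisfiable.

**Lemma 8.** In both gadgets $\mu(c,d)$ is finite. If $\mathcal C$ is satisfiable, then $\mu(c,d)\le T+2m+n+4$. Otherwise $\mu(c,d)>2T$.

*Proof.* Let $\phi$ have size $T$ and separate $u$ from $v$. Then $\eta=\langle\mathsf h\rangle\phi$ is a test that, within $G$, fails only in $\bot$. For the last claim it suffices, by Lemma 6, to show that $\mathcal C$ is satisfiable whenever a chain distinguishes $c$ and $d$.

*The ternary gadget.* The formula $\langle\#\rangle\eta$ separates $f$ from $d$, and $\langle\mathsf g^m\#\rangle\eta$ separates $f$ from $w_0$. So $\mu(c,d)$ is finite. We have
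$$\{d,w_0\}\cdot\mathsf g^m=\{d,w_m,e_0,\dots,e_{m-1}\}.\tag{2}$$
Hence, if $\sigma$ satisfies $\mathcal C$, then $\langle\mathsf r\mathsf g^m\#\sigma\rangle\eta$ fails in $d$. It holds in $c$, by the path through $f$ and $\top$, and has size $T+m+n+3$.

Now let a chain distinguish $c$ and $d$. These states agree on tests and differ only in their $\mathsf r$-derivatives. So, up to negation, the chain is $\langle\mathsf r\rangle\chi$, where $\chi$ separates $f$ from $\{d,w_0\}$.

Suppose a chain $M\psi$ with first letter $\mathsf g$ separates $f$ from a set $B\ni d$. Since $d\cdot\mathsf g\subseteq f\cdot\mathsf g$, the modality $M$ is not a box. So $\psi$ fails throughout $B\cdot\mathsf g\supseteq\{d,e_0\}$, and therefore holds in $f$.

Repeating this argument gives $\chi=\langle\mathsf g^i\rangle\chi'$, where the word of $\chi'$ does not start with $\mathsf g$, and $\chi'$ separates $f$ from $\{d,w_0\}\cdot\mathsf g^i$. By the default rule, $\chi'$ has the same value in $f$ and $\top$. Applying (F1) to the state $w_0\cdot\mathsf g^i$ and using (F2), we find that $i=m$ and that the word of $\chi'$ is some $\#\sigma$. By (2) and (F1), $\sigma$ leads every $K_{j,0}$ to $\bot$. So $\mathcal C$ is satisfiable.

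*The binary gadget.* The formula $\langle\#\rangle\eta$ separates $p$ from $q$, and $\langle\mathsf g^{2m}\#\rangle\eta$ separates $\top$ from $w_0$. If $(p|\top)$ were bisimilar to $(q|\top)$, then $p$ would be bisimilar to $q$. If it were bisimilar to $(p|w_0)$, then $\top$ would be bisimilar to $w_0$. So $\mu(c,d)$ is finite.

Let $\sigma$ satisfy $\mathcal C$, and put $\chi_j=(\langle\mathsf g\rangle[\mathsf g])^j\langle\#\sigma\rangle\eta$. This formula holds in $\top$. It fails in $e_0$ if $j<m$, and in $w_0$ if $j=m$. By induction on $j$, it separates $p$ from $q$ for all $j\le m$. Therefore $\chi_{m+1}$ separates $c$ from $d$. Its size is $T+2m+n+4$.

Now let a chain distinguish $c$ and $d$. By the default rule its word starts with $\mathsf{gg}$, so write it as $MM'\chi$. Suppose $\chi$ agrees on $p$ and $q$. Then $M'\chi$ agrees on $(p|\top),(q|\top)$ and on $(q|w_0),(p|w_0)$. Suppose instead that $\chi$ agrees on $\top$ and $w_0$. Then $M'\chi$ agrees on $(p|\top),(p|w_0)$ and on $(q|w_0),(q|\top)$. In either case $MM'\chi$ would agree on $c$ and $d$. So $\chi$ distinguishes both pairs, and by (F1) and (F2) its word is some $\mathsf g^{2m}\#\sigma$.

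The same argument applies to $p,q$, with $e_0$ in place of $w_0$. It shows, successively for $i=1,\dots,m$, that $\chi$ without its first $2i$ modalities distinguishes $p$ from $q$ and $\top$ from $e_0$. By (F1), $\sigma$ leads $K_{m-i+1,0}$ to $\bot$. So $\mathcal C$ is satisfiable. ∎

**Theorem 9.** Fix $j\ge1$ and $\varepsilon\in(0,1)$. Approximating $\mu$ within ratio $2^j-\varepsilon$ is NP-hard on $\mathcal L(3j,3)$ and on $\mathcal L(10j,2)$, even with six actions and excess at most $10j$.

*Proof.* Put $E=j(2m+n+4)$ and $D=\lceil2^j/\varepsilon\rceil E$. The first two states of a $\mathsf g$-path with $D$ transitions have $\mu=\Delta=D$. Attach a gadget to this pair, attach the next gadget to the pair $(c,d)$ of the first, and continue until there are $j$ gadgets. Old states receive no outgoing transitions, so their values of $\mu$ do not change. A ternary gadget adds excess $7$, and a binary gadget adds excess $10$.

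By Lemma 8, the last pair has $\mu\le D+E$ if $\mathcal C$ is satisfiable, and $2^jD<\mu<\infty$ otherwise. Finally, $(2^j-\varepsilon)(D+E)\le2^jD$. ∎

### 3.3 Unbounded degree

For unbounded degree we reduce from graph colouring, a method used for learning problems by Pitt and Valiant [11]. We need Zuckerman's theorem [12]: for every $\delta\in(0,1)$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within ratio $n^{1-\delta}$.

**Theorem 10.** Fix $k\ge2$ and $\varepsilon\in(0,1)$. On LTSs with at most $k$ nondeterministic states, it is NP-hard to approximate $\mu$ within ratio $b^{k-1-\varepsilon}$, where $b$ is the degree of the input.

*Proof.* Take a graph with vertices $1,\dots,n$ and chromatic number $\kappa$. Build a complete deterministic automaton over $\{0,1\}$ with $O(n^2)$ states, among them two absorbing states $\top,\bot$ and a state $K_j$ for each vertex $j$. From $K_j$ it reads $n$ letters. It reaches $\bot$ if they encode a set that contains $j$ and no neighbour of $j$, and it reaches $\top$ otherwise. For every word $\sigma$, the set $I(\sigma)=\{j\mid\sigma\text{ leads }K_j\text{ to }\bot\}$ is independent. Every independent set is $I(\sigma)$ for its own encoding $\sigma$.

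The LTS has states $c_0,\dots,c_{k-1}$, copies $G_1,\dots,G_{k-1}$ of the automaton, and a path whose first two states $u_1,v_1$ have $\mu(u_1,v_1)=n+2$. For $i\ge2$ put $(u_i,v_i)=(c_{i-1},c_0)$. In $G_i$, the state $\bot$ has an $\mathsf h$-transition to $v_i$, and every other state has one to $u_i$. Each of $c_0,\dots,c_{k-1}$ has $\mathsf r_i$-transitions to all states $K_j$ of $G_i$. The state $c_i$ also has one to the state $\top$ of $G_i$. Only $c_0,\dots,c_{k-1}$ can be nondeterministic, and $b=n+1$.

Put $T_0=n+2$ and $T_i=\mu(c_i,c_0)$ for $1\le i<k$. We claim that
$$\kappa T_{i-1}\le T_i\le1+\kappa(n+1+T_{i-1}).\tag{3}$$
For the upper bound, let $\phi$ be a minimal formula separating $u_i$ from $v_i$. Take $\langle\mathsf r_i\rangle\bigwedge_\sigma\langle\sigma\mathsf h\rangle\phi$, where $\sigma$ ranges over the encodings of the classes of an optimal colouring.

For the lower bound, note that $c_i$ and $c_0$ differ in just one transition. By Lemma 2, some $\chi$ of size $T_i-1$ separates $\top$ from all $K_j$ in $G_i$. Fix $j$ and descend through $\chi$, each time taking a component that distinguishes $\top$ from the current derivative of $K_j$. The descent ends at an occurrence of some $\langle\mathsf h\rangle\psi$. There the current state must be $\bot$, and $\psi$ must distinguish $u_i$ and $v_i$. So $|\psi|\ge T_{i-1}$, and the modalities above this occurrence spell a word $\sigma\in\{0,1\}^*$ with $j\in I(\sigma)$.

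Vertices that end at the same occurrence thus form an independent set, so at least $\kappa$ occurrences are reached. None lies inside another, since none is below an $\mathsf h$-modality. This proves (3).

As $T_{i-1}\ge n+2$, we obtain $\kappa^{k-1}\le T_{k-1}/T_0\le(2\kappa)^{k-1}$. Approximating $T_{k-1}$ within ratio $b^{k-1-\varepsilon}$ therefore approximates $\kappa$ within ratio $2(n+1)^{1-\varepsilon/(k-1)}$, which is NP-hard. ∎

## 4 Efficient algorithms

We give two algorithms. The first works for any degree and matches the exponent in Theorem 10. The second is more accurate for fixed degree and matches Theorem 9 on $\mathcal L(3,3)$.

### 4.1 Arbitrary degree

We modify the minimal-depth algorithm of [10] so that it introduces a conjunction only when both states are nondeterministic.

**Theorem 11.** Given an LTS in $\mathcal L(k,b)$ with $k\ge1$, and non-bisimilar states $s,t$, one can compute a distinguishing formula of minimal depth and of size at most $b^{k-1}\Delta(s,t)\le b^{k-1}\mu(s,t)$. The running time is bounded by a polynomial that does not depend on $k$ or $b$.

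*Proof.* We define a formula $\phi(s,t)$ separating $s$ from $t$ by recursion on $i=\Delta(s,t)$. Swapping the states and negating the result if necessary, take $a$ and $s'\in s\cdot a$ with $\Delta(s',t')<i$ for all $t'\in t\cdot a$. If $s\cdot a=\{s'\}$ and $t\cdot a\neq\emptyset$, return $[a]\phi(s',t')$ for any one $t'\in t\cdot a$. Otherwise return $\langle a\rangle\bigwedge_{t'\in t\cdot a}\phi(s',t')$. The result has depth at most $i$, and memoisation gives polynomial time.

Let $r(i)$ count the values at most $i$ that $\Delta$ takes on pairs of nondeterministic states. By Lemma 2, $r(i)\le k-1$. We show $|\phi(s,t)|\le i\,b^{r(i)}$ by induction. With at most one recursive call this is immediate. With more calls, both $s$ and $t$ are nondeterministic, so $r(i)=r(i-1)+1$. The size is then at most $1+b(i-1)b^{r(i-1)}\le i\,b^{r(i)}$. ∎

### 4.2 Fixed degree

Fix $b\ge2$ and an LTS of degree at most $b$. A *task* is a pair $(x,B)$ of a state and a set of at most $b$ states. A formula *solves* it if it separates $x$ from $B$. Tasks are small positions of the formula size game [7]. We solve them in order of increasing size, in the manner of Knuth's generalisation of Dijkstra's algorithm [9].

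**Algorithm.** Start with $\Phi=\{\mathit{tt}\}$. The *candidates* are the formulas
$$\neg\phi,\qquad\phi\wedge\psi,\qquad\langle a\rangle\phi,\qquad[a]\phi,\qquad\neg\langle a\rangle\mathit{tt}\qquad\quad(\phi,\psi\in\Phi,\ a\in Act).$$
A candidate is *useful* if it solves a task that no member of $\Phi$ solves. While there are useful candidates, add one of least size to $\Phi$.

There are at most $(|S|+1)^{b+1}$ rounds. If each member is stored with its truth set and its size in binary, the running time is polynomial for fixed $b$. Let $\gamma(x,B)$ be the least size of a member of the final $\Phi$ that solves $(x,B)$, or $\infty$ if there is none.

**Lemma 12.** If a candidate $\theta$ for the final $\Phi$ solves a task $(x,B)$, then $\gamma(x,B)\le|\theta|$.

*Proof.* Formulas are added in non-decreasing order of size. Indeed, after $\phi$ is added, a useful candidate either was useful before or contains $\phi$. So, when $\theta$ first becomes a candidate, all members have size at most $|\theta|$. From then until $(x,B)$ is solved, $\theta$ is useful. During that time the loop continues and adds only formulas of size at most $|\theta|$. ∎

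The lemma gives the following rules, provided all sets involved have at most $b$ elements.

- **(R1)** $\gamma(s,t)=\gamma(t,s)$.
- **(R2)** $\gamma(x,B\cup B')\le\gamma(x,B)+\gamma(x,B')$.
- **(R3)** $\gamma(x,B)\le1+\gamma(x',B\cdot a)$ if $x'\in x\cdot a$. Note that $\gamma(x',\emptyset)=0$.
- **(R4)** $\gamma(x,B)\le1+\gamma(x',B')$ if $x\cdot a=\{x'\}$ and every state of $B$ has an $a$-derivative in $B'$.
- **(R5)** $\gamma(x,B)\le1$ if $x\cdot a=\emptyset$ and every state of $B$ has an $a$-derivative.

Let $\mu_0$ be the least size of a formula that distinguishes two nondeterministic states, or $\infty$ if there is none. Below this size the algorithm is almost exact.

**Lemma 13.** Let $\phi$ solve a task $(x,B)$ with $B\ne\emptyset$, and let $|\phi|<\mu_0$. Then $\gamma(x,B)\le|\phi|+|B|-1$. If $b=2$, then $\gamma(x,B)\le|\phi|$.

*Proof.* We use induction on $|\phi|$. Since $|\phi|<\mu_0$, either $x$ is deterministic or all states of $B$ are.

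*Case $\phi=\langle a\rangle\chi$.* The formula $\chi$ separates some $x'\in x\cdot a$ from $B\cdot a$. If $B\cdot a=\emptyset$, then (R3) suffices. If $0<|B\cdot a|\le|B|$, or if $b=|B\cdot a|=2$, then (R3) and induction suffice.

Otherwise $B$ contains a nondeterministic state, so $x\cdot a=\{x'\}$. Let $B_1$ consist of the states of $B$ that have an $a$-derivative. Choose one derivative of each to form $B'$. By (R4) and induction applied to $(x',B')$, the claimed bounds hold for $(x,B_1)$. If $B_1=B$ we are done. If not, then $b\ge3$, since for $b=2$ we would have $|B_1|=1$ and $|B\cdot a|\le2$. Now $\gamma(x,B\setminus B_1)\le1$ by (R3), so (R2) gives $\gamma(x,B)\le|\phi|+|B_1|\le|\phi|+|B|-1$.

*Case $\phi=\neg\langle a\rangle\chi$.* For every state of $B$ choose an $a$-derivative satisfying $\chi$, and let these form $B'$. If $x\cdot a=\emptyset$, use (R5). Otherwise $\neg\chi$ separates any $x'\in x\cdot a$ from $B'$, and induction applies, with $|B'|\le|B|$. If $x$ is deterministic, conclude by (R4). If not, then $B'=B\cdot a$, and we conclude by (R3).

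*General case.* Assign each $y\in B$ to a component of $\phi$ that distinguishes it from $x$. This partitions $B$, and $x$ is separated from each block by its component or by the negation of it. Apply the two previous cases to the blocks, and add the bounds using (R2). ∎

**Theorem 14.** Let $k,b\ge2$ and $\rho=\max(2,b-1)$. Put $\beta=0$ if $b=2$, and $\beta=b-1$ otherwise. For non-bisimilar states $s,t$ of an LTS in $\mathcal L(k,b)$,
$$\gamma(s,t)\le\rho^{\,k-2}\,(\mu(s,t)+\beta).$$

*Proof.* Let $\nu(i)$ count the values greater than $\mu_0$ and at most $i$ that $\mu$ takes on pairs of nondeterministic states. By Lemma 2, $\nu(i)\le k-2$. We prove $\gamma(s,t)\le\rho^{\nu(i)}(i+\beta)$ by induction on $i=\mu(s,t)$.

By Lemma 2 and (R1), we may assume that a formula $\chi$ of size $i-1$ separates some $s'\in s\cdot a$ from $t\cdot a$. By induction, all $t'\in t\cdot a$ satisfy
$$\gamma(s',t')\le H:=\rho^{\nu(i-1)}(i-1+\beta).$$
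If $|t\cdot a|\le1$ or $|s\cdot a|=1$, then (R3) or (R4) gives $\gamma(s,t)\le1+H$, which suffices.

Otherwise both states are nondeterministic, so $i\ge\mu_0$. If $i=\mu_0$, then Lemma 13 applies to $\chi$, and (R3) gives $\gamma(s,t)\le i+\beta$. If $i>\mu_0$, then $\nu(i)=\nu(i-1)+1$, and it suffices to show $\gamma(s,t)\le1+\rho H$. When $|t\cdot a|\le\rho$, this follows from (R2) and (R3).

In the remaining case, $b\ge3$ and $t\cdot a=\{t_1,\dots,t_b\}$. For each $j$, take $\theta_j\in\Phi$ of size at most $H$ that separates $s'$ from $t_j$. There are three possibilities.

1. Some $\theta_j$ fails in two states of $t\cdot a$. Then $\gamma(s',t\cdot a)\le(b-1)H$ by (R2).
2. Some $\theta_j$ holds throughout $s\cdot a$. Then the candidate $\neg\theta_j$ shows $\gamma(t_j,s\cdot a)\le H$.
3. Each $\theta_j$ holds throughout $(t\cdot a)\setminus\{t_j\}$ and fails in some $s_j\in s\cdot a$. The states $s_1,\dots,s_b$ lie in $(s\cdot a)\setminus\{s'\}$, so $s_j=s_{j'}$ for some $j\ne j'$. Now $\neg\theta_j$ separates $s_j$ from $(t\cdot a)\setminus\{t_j\}$, and $\neg\theta_{j'}$ separates $s_j$ from $t_j$. Hence $\gamma(s_j,t\cdot a)\le2H$.

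In each case (R3) and (R1) give $\gamma(s,t)\le1+\rho H$. ∎

**Corollary 15.** For fixed $k\ge2$, $b\ge3$ and $\varepsilon>0$, the following can be computed in polynomial time for non-bisimilar states:

1. a minimal distinguishing formula, on LTSs with at most one nondeterministic state and on $\mathcal L(2,2)$, and hence on all LTSs of excess at most two;
2. a distinguishing formula of size at most $\mu+b-1$ on $\mathcal L(2,b)$;
3. one of size at most $2^{k-2}\mu$ on $\mathcal L(k,2)$;
4. one of size at most $((b-1)^{k-2}+\varepsilon)\mu$ on $\mathcal L(k,b)$.

*Proof.* Items 1–3 are instances of Theorems 11 and 14. For item 4, first try all formulas of size at most $(b-1)^{k-1}/\varepsilon$, in order of size. They can be written with a bounded number of symbols, so this takes polynomial time. If none distinguishes the states, then the additive term $(b-1)^{k-1}$ in Theorem 14 is less than $\varepsilon\mu$. ∎

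## 5 Conclusions & Future work

MIN-DIST is NP-complete on $\mathcal L(k,b)$ when $k\ge2$ and $b\ge3$, and when $k\ge10$ and $b=2$. It is in P when $k\le1$, $b\le1$ or $k=b=2$. This settles every pair $(k,b)$ except $b=2$ with $3\le k\le9$. In terms of excess, two is tractable, four is hard, and three remains open.

Assuming P ≠ NP, the optimal approximation exponent for unbounded degree is $k-1$, and the approximation threshold on $\mathcal L(3,3)$ is $2$. For each fixed degree $b\ge2$ the best ratio grows exponentially in $k$, but we have not determined the base. It would also be interesting to carry out the same analysis when shared subformulas are counted only once.
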